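# Sensor Networks with Random Links: The Optimal Topology and the Exact Gain from Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kar and Moura asked how to assign probabilities to independent random links so that average consensus converges as fast as possible under a communication budget. Their simulations indicated that a random network can match a nonrandom one at a fraction of its cost. We find the optimal design, and the fraction, for large sparse networks. Let $d$ be the expected number of active links per sensor. As the network size and then $d$ grow, we prove that: (1) the smallest possible decay factor of the mean square error is $(16/9+o(1))/d$, over all link probabilities and all nonnegative link weights; (2) it is attained by a nearly Ramanujan graph of degree $3d$ whose links are each active one third of the time; and (3) in every asymptotically optimal design, one third of the active links are active again at the next iteration. The best fixed topology has factor $(4+o(1))/d$, so randomization reduces the cost of a given convergence rate to $4/9$ of its value, and no further. With equal weights, the same fraction holds for link costs that depend continuously on the sensor positions. The main step is an Alon–Boppana theorem for random networks that needs no regularity, girth, or symmetry assumption.

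## I. Introduction

This paper determines the fastest topology for average consensus when links are active at random, independently of each other, and the expected communication cost is limited.

Kar and Moura [1] posed this problem. They bounded the convergence factor by an expected spectral norm and called the resulting design problem RCCC. They then replaced RCCC by a semidefinite program, ARCCC, which maximizes the algebraic connectivity of the mean Laplacian. In their experiment, the random design nearly matched the nonrandom network at about half its cost. This left three questions: what the optimal random topology is, how much randomization can save, and whether the two surrogates find the optimum.

For fixed topologies the picture is well understood. Ramanujan graphs are asymptotically optimal among regular graphs [2], by the Alon–Boppana theorem [3]. For large average degree, Srivastava and Trevisan [4] extended the bound to weighted graphs of large girth. Chen, Shi, and Trevisan [5] extended it to doubly stochastic matrices and to weighted graphs with few short odd cycles.

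For random topologies, references [6] and [7] express the mean square rate of a given network through a linear recursion for the error covariance. Reference [8] optimizes a one-step bound over the weights when the probabilities are given, and solves the complete graph in closed form. Reference [9] finds the large deviation rate of the error. References [10] and [11] optimize activation probabilities numerically under a budget. To our knowledge, no earlier work identifies the optimal probabilities for the true mean square rate, or gives a sharp bound valid for all probabilities.

Our results are summarized below, to leading order in the expected degree $d$.

| Design | Topology | Mean square factor |
|---|---|---|
| Best fixed network (also optimal for RCCC) | Ramanujan, degree $d$ | $4/d$ |
| ARCCC | Erdős–Rényi, redrawn at each iteration | $2/d$ |
| Best random network | Ramanujan, degree $3d$, link probability $1/3$ | $16/(9d)$ |

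The optimum lies strictly between the fixed and the fully random network because two effects compete. A link that fluctuates also perturbs the self-weights of its endpoints, which doubles the error it injects. A link that persists avoids this penalty, but lets the error align with the slowest modes of the mean network.

The difficult part is the lower bound, Theorem 12. A competing design may be irregular, may contain many short cycles, may have weights on many scales and negative self-weights, and may be random in one region and fixed in another. Our proof borrows three devices: test vectors built from square roots of walk probabilities [3], [4]; the standard recursion for the Green function of a tree; and the log-determinant barrier of semidefinite programming [12]. The new ingredients are a resolvent inequality valid on arbitrary graphs (Lemma 8) and a test matrix for the covariance recursion (Lemmas 9–11).

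Section II describes the model, and Section III collects preliminary results. Section IV analyzes Ramanujan networks with random links. Section V proves the lower bound. Section VI solves the design problem for equal costs, for geometric costs, and for a prescribed failure probability. Section VII evaluates ARCCC and RCCC, and Section VIII gives conclusions.

## II. Distributed Average Consensus

### A. Random topologies

There are $N$ sensors. Let $\delta_n$ be the $n$th coordinate vector, $J=\mathbf 1\mathbf 1^T$, and $\Pi=I-J/N$. For a pair $e=\{n,l\}$, put $b_e=\delta_n-\delta_l$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the semidefinite order. The state evolves by

$$
\mathbf x(i+1)=W(i)\mathbf x(i),\qquad W(i)=I-\sum_e w_e(i)\,b_eb_e^T. \tag{1}
$$

The weights $w_e(i)$ are independent over $e$ and $i$, identically distributed in $i$, and of finite variance. A *design* is a choice of their laws. Write

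$$
P_e=\Pr(w_e\neq0),\qquad m_e=\mathrm E\,w_e,\qquad v_e=\operatorname{Var}w_e .
$$

**We assume throughout that $m_e\ge0$.** Quantities indexed by pairs are also read as symmetric matrices with zero diagonal. The diagonal of $W(i)$ may have any sign.

The model of [1] is the case of *equal weights*, in which $w_e=\alpha$ with probability $P_e$ and $w_e=0$ otherwise. A design is *fixed* if every $v_e$ is zero. The *average degree* and the *persistence* of a design are

$$
\bar d=\frac2N\sum_eP_e,\qquad \theta=\frac{\sum_eP_e^2}{\sum_eP_e}. \tag{2}
$$

Thus $\theta$ is the expected number of links active at two consecutive iterations, divided by the expected number active at one. When all links cost the same, the budget constraint is $\bar d\le d$.

### B. Convergence factor

**Definition 1 (Mean square factor).** With $\mathbf x_{\rm avg}=J\mathbf x(0)/N$, let

$$
\gamma=\sup_{\mathbf x(0)}\ \limsup_{i\to\infty}\Big(\mathrm E\|\mathbf x(i)-\mathbf x_{\rm avg}\|^2\Big)^{1/i}.
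$$

Let $\gamma_{\rm rand}(N,d)$ be the infimum of $\gamma$ over all designs with $\bar d\le d$. Let $\gamma_{\rm fix}(N,d)$ be the infimum over the fixed ones.

We write $f(N,d)\simeq a/d$ if both $d\liminf_Nf(N,d)$ and $d\limsup_Nf(N,d)$ tend to $a$ as $d\to\infty$.

## III. Preliminary Results

### A. The covariance recursion

Let $M=\mathrm EW-J/N$. By independence of the links, for symmetric $Z$,

$$
\mathcal T(Z):=\mathrm E\big[(W-J/N)Z(W-J/N)\big]=MZM+\sum_ev_e\,(b_e^TZb_e)\,b_eb_e^T. \tag{3}
$$

The following standard Lemma (compare [6], [7]) bounds $\gamma$ from both sides.

**Lemma 2.** (a) For every symmetric $Z$,

$$
\operatorname{Tr}(MZMZ)+\sum_ev_e(b_e^TZb_e)^2\le\gamma\operatorname{Tr}Z^2. \tag{4}
$$

Moreover $\|M\|^2\le\gamma$, with equality for fixed designs.

(b) If $Z\succeq c\,\Pi$ for some $c>0$ and $\mathcal T(Z)\preceq\mu Z$, then $\gamma\le\mu$.

*Proof.* For $i\ge1$, the second moment matrix of the error is $\mathcal T^i(\mathbf x(0)\mathbf x(0)^T)$. The matrices $\mathbf x\mathbf x^T$ span the symmetric matrices, and the trace of a positive semidefinite matrix is comparable to its norm. Hence $\gamma$ is the spectral radius of $\mathcal T$.

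The operator $\mathcal T$ is self-adjoint for the trace inner product, which gives (4). Taking $Z=\mathbf x\mathbf x^T$ for an extreme eigenvector of $M$ gives $\|M\|^2\le\gamma$. Equality is clear when $\mathcal T(Z)=MZM$.

For (b), $\mathcal T$ preserves the semidefinite order, so $\mathcal T^i(\Pi)\preceq\mu^iZ/c$. The initial error is orthogonal to $\mathbf 1$, so its outer product is at most a multiple of $\Pi$. ∎

### B. Ramanujan sequences

Fix an even $k\ge4$, and consider a uniformly random $k$-regular graph on $N$ vertices. For each $\epsilon>0$, with probability tending to one, all its nontrivial adjacency eigenvalues have modulus at most $2\sqrt{k-1}+\epsilon$ [13]. For each $g$, the probability that its girth exceeds $g$ has a positive limit [14].

Hence there are $k$-regular graphs $G_N$, one for each large $N$, whose girth tends to infinity and whose nontrivial eigenvalues have modulus at most $2\sqrt{k-1}+o(1)$. We call $(G_N)$ a *Ramanujan sequence*. By [15], its empirical eigenvalue distribution converges to

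$$
d\sigma_k(\lambda)=\frac{k\sqrt{4(k-1)-\lambda^2}}{2\pi(k^2-\lambda^2)}\,d\lambda,\qquad|\lambda|\le2\sqrt{k-1}.
$$

This law has second moment $k$. As $k\to\infty$, the law of $\lambda/\sqrt k$ tends to the semicircle law on $[-2,2]$.

## IV. Convergence Rate: Ramanujan Networks with Random Links

We first give a bound that holds at each fixed degree.

**Theorem 3.** Let each edge of a $k$-regular Ramanujan sequence be active with probability $p$ and have weight $\alpha$. Put $\omega(\lambda)=1-\alpha p(k-\lambda)$. Suppose that $\mu>\omega(\lambda)^2$ for all $|\lambda|\le2\sqrt{k-1}$, and that

$$
\Gamma:=\frac{2\alpha^2p(1-p)}k\int\frac{(k-\lambda)^2}{\mu-\omega(\lambda)^2}\,d\sigma_k(\lambda)<1. \tag{5}
$$

Then $\gamma\le\mu$ for all large $N$.

*Proof.* Let $\mathcal A$ be the adjacency matrix of $G_N$, and let $\mathcal L=kI-\mathcal A=\sum_{e\in G_N}b_eb_e^T$. The function $f(\lambda)=(k-\lambda)/(\mu-\omega(\lambda)^2)$ is continuous and positive on a closed interval that contains all nontrivial eigenvalues for large $N$. Let $Z=f(\mathcal A)$ on $\mathbf 1^\perp$, and $Z\mathbf 1=0$. Then $\mu Z-MZM=\mathcal L$.

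For a fixed polynomial $\pi$, the number $b_e^T\pi(\mathcal A)b_e$ is determined by counts of short walks. It is therefore the same for all edges once the girth is large. Since $b_e\perp\mathbf 1$, uniform approximation of $f$ shows that the numbers $b_e^TZb_e$, $e\in G_N$, differ by $o(1)$. Their average is

$$
\frac2{Nk}\operatorname{Tr}(\mathcal LZ)\longrightarrow\frac2k\int(k-\lambda)f(\lambda)\,d\sigma_k(\lambda).
$$

By (3), $\mathcal T(Z)\preceq\mu Z-(1-\Gamma-o(1))\mathcal L$. Lemma 2(b) applies. ∎

For $0<p\le1$, define

$$
F(p)=\begin{cases}\dfrac{4(1-p)^2}{2-3p},&p\le1/2,\\[2mm]4p,&p\ge1/2.\end{cases} \tag{6}
$$

For $p\le1/2$ we have

$$
F(p)=4p+\frac{4(1-2p)^2}{2-3p}=\frac{16}9+\frac{4(1-3p)^2}{9(2-3p)}.
$$

So $F(p)\ge4p$, and the unique minimum of $F$ is $F(1/3)=16/9$.

**Corollary 4.** Fix $p\in(0,1]$ and $\epsilon>0$. For all large even $k$, the design of Theorem 3 with $\alpha=1/(pk)$ has average degree $pk$ and

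$$
\limsup_N\gamma\le\frac{F(p)+\epsilon}{pk}.
$$

*Proof.* Let $R=(F(p)+\epsilon)/p>4$ and $\mu=R/k$. Here $\omega(\lambda)=\lambda/k$, so $\omega^2<\mu$. As $k\to\infty$,

$$
\Gamma=\frac{2(1-p)}p\int\frac{(1-\lambda/k)^2}{R-\lambda^2/k}\,d\sigma_k\longrightarrow\frac{1-p}p\Big(1-\sqrt{1-4/R}\Big).
$$

For $p\ge1/2$ the limit is less than one. For $p<1/2$ it is less than one exactly when $pR>F(p)$, which holds. ∎

## V. Convergence Rate: A Lower Bound for All Topologies

We now show that no design improves on the constant $16/9$. In Subsections V-A to V-C we consider a sequence of designs, a sequence of scales $h$, and a constant $r>0$ such that

$$
h\to\infty,\qquad\ln h=o(\ln N),\qquad h\gamma\le r^2-\eta,\quad\text{where }\eta=1/\ln h. \tag{7}
$$

All $O(\cdot)$ and $o(\cdot)$ terms are uniform over the sensors. Note that $h^j/N\to0$ and $\eta^{-j}=h^{o(1)}$ for every fixed $j$.

### A. The communication budget

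Put $B=\sqrt h\,M$, so that $\|B\|^2\le r^2-\eta$. Let $A$ be the entrywise nonnegative matrix $A_{nl}=\sqrt h\,m_{nl}$.

**Lemma 5.** There is a diagonal matrix $\Lambda$ with $\|\Lambda\|=O(1)$ such that

$$
B=A+\Lambda-\sqrt h\,J/N. \tag{8}
$$

For every $n$,

$$
\sum_lm_{nl}=1+o(1),\qquad h\sum_lm_{nl}^2=O(1). \tag{9}
$$

*Proof.* Take $\Lambda_{nn}=\sqrt h\,(\mathrm EW)_{nn}=B_{nn}+\sqrt h/N$. The first sum in (9) equals $1-\Lambda_{nn}/\sqrt h$. The second is at most $h\|(\mathrm EW)\delta_n\|^2=\|B\delta_n\|^2+h/N$. ∎

Call $e$ a *core link* if $\eta\le hm_e\le1/\eta$. Define

$$
S_e=\begin{cases}hm_e^2,&e\text{ a core link},\\0,&\text{otherwise},\end{cases}\qquad V_e=\min(hv_e,\,2m_e), \tag{10}
$$

and let $\bar s=\frac2N\sum_eS_e$ and $\bar v=\frac2N\sum_eV_e$. These measure the persistent and the fluctuating parts of the network. The budget prevents both from being small.

**Lemma 6.**

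$$
\bar s+\bar v\ \ge\ 2-\frac{\bar d}h+\frac12\Big(\sqrt{\bar s}-\sqrt{\theta\bar d/h}\Big)^2-o(1). \tag{11}
$$

*Proof.* We claim that every pair $e$ satisfies

$$
S_e+V_e\ge2m_e-\frac{P_e}h+\frac12\Big(\sqrt{S_e}-\frac{P_e}{\sqrt h}\Big)^2-2\eta\,(m_e+hm_e^2). \tag{12}
$$

Suppose first that $V_e=2m_e$ or $hm_e>1/\eta$. Then $V_e\ge2m_e-2\eta hm_e^2$. The square in (12) is at most $S_e+P_e/h$, so (12) holds.

Otherwise $V_e=hv_e$ and $hm_e\le1/\eta$. Jensen's inequality gives

$$
hm_e^2+V_e-2m_e+\frac{P_e}h=\mathrm E\Big(\sqrt h\,w_e-\frac{1_{\{w_e\ne0\}}}{\sqrt h}\Big)^2\ge\Big(\sqrt h\,m_e-\frac{P_e}{\sqrt h}\Big)^2 .
$$

This proves (12) for a core link. If $hm_e<\eta$, then $S_e=0$, the right side is at least $P_e^2/(2h)-hm_e^2$, and $hm_e^2\le\eta m_e$. So (12) holds in this case too.

Sum (12) over $e$, multiply by $2/N$, and use (9). Since $\frac2N\sum_eP_e^2=\theta\bar d$, the triangle inequality in $\ell^2$ gives (11). ∎

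### B. A resolvent inequality

Let $D$ be a diagonal matrix with entries $D_n\ge r$. Define

$$
Q=\tfrac12\big[(D-B)^{-1}+(D+B)^{-1}\big]=(D-BD^{-1}B)^{-1},\qquad q_n=Q_{nn}. \tag{13}
$$

**Lemma 7.** The matrix $Q$ is positive definite, and:

(a) $BQB=DQD-D$;

(b) $0\le\sum_lB_{nl}^2/D_l\le D_n-1/q_n$;

(c) $(D_n-r)\,q_n\le1$;

(d) $\sum_lV_{nl}|Q_{nl}|=o(1)$.

*Proof.* Let $\tilde B=D^{-1/2}BD^{-1/2}$, so that $\|\tilde B\|<1$. Both expressions in (13) equal $D^{-1/2}(I-\tilde B^2)^{-1}D^{-1/2}$. This gives positivity and (a). Part (b) is the inequality $(Q^{-1})_{nn}\ge1/Q_{nn}$.

Next,

$$
Q^{-1}\succeq D-B^2/r\succeq(D-rI)+(\eta/r)I.
$$

Evaluating this at the vector $Q\delta_n$ gives $q_n\ge(D_n-r)q_n^2$, which is (c). It also gives $\|Q\|\le r/\eta$. By (9) and (10), the sum in (d) is at most $2(\sum_lm_{nl}^2)^{1/2}\|Q\|=O(h^{-1/2}\ln h)$. ∎

The next Lemma bounds the persistent part by the diagonal of $Q$. Define

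$$
\varphi_n=\max_{t\ge1/q_n}t\,(D_n-t). \tag{14}
$$

**Lemma 8.** If $D_n=O(1)$ and $q_n=O(1)$, then $\displaystyle\bar s\le\frac1N\sum_n\varphi_n+o(1)$.

*Proof.* Define vectors $g^{(\tau)}$ by

$$
g^{(0)}=0,\qquad1/g_n^{(\tau+1)}=D_n-(Sg^{(\tau)})_n. \tag{15}
$$

We show by induction that, for each fixed $\tau\ge0$,

$$
D_n-(Sg^{(\tau)})_n\ge1/q_n-o(1). \tag{16}
$$

Since $q_n=O(1)$, this also shows that $g^{(\tau+1)}$ is eventually well defined, positive, and $O(1)$.

The case $\tau=0$ is contained in Lemma 7(b). Let $\tau\ge1$, assume the earlier cases, and fix a sensor $n$. Define nonnegative vectors by

$$
u_0=\delta_n,\qquad u_j(l)=g_l^{(\tau+1-j)}\Big(\sum_{l'}S_{ll'}\,u_{j-1}(l')^2\Big)^{1/2},\quad1\le j\le\tau .
$$

*Step 1: the vectors $u_j$ are nearly orthogonal.* By (9), each sensor has at most $\Delta=2h/\eta$ core links. So $u_j$ and $S^j\delta_n$ are supported on at most $\Delta^j$ sensors. Also $u_j(l)^2\le O(1)\,(S^j\delta_n)_l$. The row sums of $S$ are $O(1)$, so $\|u_j\|=O(1)$.

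If a vector $z$ is supported on at most $\Delta^\tau$ sensors, then $\sqrt h\,\|Jz\|/N=o(\|z\|)$. By (8), $\|Az\|=O(\|z\|)$. Entrywise, $0\le S\le A/(\eta\sqrt h)$. Applying these two facts $j$ times gives

$$
\|S^j\delta_n\|\le h^{-j/2+o(1)}.
$$

For $i<j\le\tau$, the Cauchy–Schwarz inequality now yields

$$
\sum_{l\in\operatorname{supp}u_i}u_j(l)^2\le O(1)\,\Delta^{i/2}\,\|S^j\delta_n\|\le h^{(i-j)/2+o(1)}=o(1).
$$

Hence $u_i^Tu_j=o(1)$. The vectors are nonnegative, so $u_i^TDu_j$ and $u_i^T\Lambda u_j$ are also $o(1)$. This step takes the place of a girth assumption.

*Step 2: proof of (16).* For $1\le j\le\tau+1$, put

$$
\beta_j=\sum_lu_{j-1}(l)^2\,(Sg^{(\tau+1-j)})_l .
$$

Then $\beta_1=(Sg^{(\tau)})_n$ and $\beta_{\tau+1}=0$. For $1\le j\le\tau$, symmetry of $S$ gives $\beta_j=\sum_lu_j(l)^2/g_l^{(\tau+1-j)}$. By (15),

$$
u_j^TDu_j=\beta_j+\beta_{j+1}.
$$

A sum of nonnegative numbers is at least their $\ell^2$ norm. Therefore

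$$
(Au_{j-1})_l\ge\sum_{l'}\sqrt{S_{ll'}}\,u_{j-1}(l')\ge u_j(l)/g_l^{(\tau+1-j)},
$$

and so $u_j^TAu_{j-1}\ge\beta_j$.

Let $u$ be the sum of the $u_j$ with $j$ even, and $u'$ the sum of those with $j$ odd. Expand $u^TBu'$ by (8). All terms involving $A$ are nonnegative. Those involving $\Lambda$ are $o(1)$ by Step 1. Those involving $J$ are $O(\sqrt h\,\Delta^\tau/N)=o(1)$. Thus $u^TBu'\ge\sum_{j=1}^\tau\beta_j-o(1)$, and

$$
u^TDu+u'^TDu'-2u^TBu'\le D_n+\sum_{j=1}^\tau(\beta_{j+1}-\beta_j)+o(1)=D_n-\beta_1+o(1).
$$

The minimum of the left side over all vectors $u'$ is $u^TQ^{-1}u$. By Cauchy–Schwarz, $u^TQ^{-1}u\ge u(n)^2/q_n\ge1/q_n$. This proves (16).

*Step 3: averaging over the depth.* For $\tau\ge1$, let $t_n^{(\tau)}=1/g_n^{(\tau)}$. By (15) and induction, these numbers are nonincreasing in $\tau$, starting from $D_n$. By (16), they are at least $1/q_n-o(1)$. Using symmetry of $S$ and $a+1/a\ge2$,

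$$
N\bar s\le\sum_{n,l}S_{nl}\frac{g_l^{(\tau)}}{g_n^{(\tau)}}=\sum_nt_n^{(\tau)}\big(D_n-t_n^{(\tau+1)}\big)\le\sum_n\Big[\varphi_n+o(1)+D_n\big(t_n^{(\tau)}-t_n^{(\tau+1)}\big)\Big].
$$

Average over $\tau=1,\dots,K$, with $K$ fixed. The last term telescopes, and we get

$$
\bar s\le\frac1N\sum_n\varphi_n+\frac{\max_nD_n^2}K+o(1).
$$

Since $K$ is arbitrary, the Lemma follows. ∎

### C. The test matrix

In this Subsection, $r=4/3$. We bound the fluctuating part by inserting a modification of $Q$ in (4). The simplest choice, $D=rI$, can make $q_n$ very large at sensors whose links hardly fluctuate. We raise $D$ where necessary to prevent this.

**Lemma 9.** The matrix $D$ can be chosen so that, for every $n$,

$$
\text{either}\quad D_n=r\ \text{ and }\ q_n\le6/5,\qquad\text{or}\quad D_n>r\ \text{ and }\ q_n=6/5.
$$

For this choice, $D_n$, $q_n$, and $1/q_n$ are $O(1)$.

*Proof.* Over diagonal $D\succeq rI$, minimize

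$$
\tfrac65\operatorname{Tr}D-\tfrac12\ln\det(D-B)-\tfrac12\ln\det(D+B).
$$

This function is smooth because $\|B\|<r$, and it tends to infinity with $\operatorname{Tr}D$. So a minimizer exists. The partial derivative in $D_n$ is $6/5-q_n$, and the first order conditions are the stated alternative. Lemma 7(b) and (c) give $1/q_n\le D_n\le r+5/6$. ∎

Fix this $D$. Put $y_n=q_n-1$ and

$$
H_n=r^2+(1-y_n)D_n-(1-2y_n^2)D_n^2-y_n^2D_n/q_n. \tag{17}
$$

**Lemma 10.** $\displaystyle2\bar v\le\frac1N\sum_nH_n+o(1)$.

*Proof.* Let $Y=\operatorname{diag}(y_n)$ and $Z=Q-Y$. The matrix $Z$ has unit diagonal, so $b_e^TZb_e=2-2Q_{nl}$ for $e=\{n,l\}$. By Lemma 7(d),

$$
\sum_ehv_e(b_e^TZb_e)^2\ge\sum_{e=\{n,l\}}V_e\,(4-8|Q_{nl}|)=2N\bar v-o(N).
$$

Write $\mathcal M(Z)=r^2Z-BZB$. Multiplying (4) by $h$ gives

$$
2N\bar v-o(N)\le\operatorname{Tr}\big(Z\mathcal M(Z)\big)=\operatorname{Tr}\big((Q-2Y)\mathcal M(Q)\big)+\operatorname{Tr}\big(Y\mathcal M(Y)\big).
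$$

By Lemma 7(a), $\mathcal M(Q)=r^2Q-DQD+D$. The off-diagonal entries contribute $(r^2-D_nD_l)Q_{nl}^2\le0$ to the first trace on the right. That trace is therefore at most

$$
\sum_n\big[(1-y_n)D_n+(1-y_n^2)(r^2-D_n^2)\big].
$$

The second trace equals $r^2\sum_ny_n^2-\sum_{n,l}B_{nl}^2y_ny_l$. We have $2|y_ny_l|\le y_n^2D_n/D_l+y_l^2D_l/D_n$. By Lemma 7(b), the second trace is at most

$$
\sum_ny_n^2\big[r^2+D_n(D_n-1/q_n)\big].
$$

The two bounds add up to $\sum_nH_n$. ∎

Lemmas 8 and 10 reduce the problem to an inequality at a single sensor.

**Lemma 11.** For every $n$, $\ H_n+2\varphi_n\le2-y_n^2/18$.

*Proof.* We drop the index $n$. Suppose first that $D=4/3$ and $0<q\le6/5$. Then $1/q\ge D/2$, so the maximum in (14) is at $t=1/q$. With $q=1+y$,

$$
H+2\varphi=\frac43(1-y)+\frac{32}9y^2-\frac{4y^2}{3q}+\frac{2(1+4y)}{3q^2}=2-\frac{y^2\,(10-40y-32y^2)}{9q^2}.
$$

The concave polynomial $10-40y-32y^2$ equals $18$ at $y=-1$ and $18/25$ at $y=1/5$. It is therefore at least $18/25$ between these points. Since $9q^2\le324/25$, the claim follows.

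Suppose now that $q=6/5$, and regard $H+2\varphi$ as a function of $D\ge4/3$. Its derivative is

$$
\frac{23}{30}-\frac{46}{25}D+\max\Big(\frac53,\,D\Big).
$$

This expression decreases in $D$ and equals $-1/50$ at $D=4/3$. So $H+2\varphi$ is largest at $D=4/3$, where the first case applies. ∎

### D. The lower bound

**Theorem 12.** Let $d\to\infty$ with $\ln d=o(\ln N)$, and consider any sequence of designs with $\bar d\le d$.

(a) $\liminf d\gamma\ge16/9$.

(b) If $d\gamma\to16/9$, then $\theta\to1/3$.

(c) If the designs are fixed, then $\liminf d\gamma\ge4$.

*Proof.* Whenever (7) holds with $r=4/3$, Lemmas 8–11 give

$$
\bar s+\bar v\le1-\frac1{36N}\sum_ny_n^2+o(1).
$$

Combining this with Lemma 6,

$$
\frac{\bar d}h\ \ge\ 1+\frac1{36N}\sum_ny_n^2+\frac12\Big(\sqrt{\bar s}-\sqrt{\theta\bar d/h}\Big)^2-o(1). \tag{18}
$$

(a) Suppose that $d\gamma\le c<16/9$ along a subsequence. Then (7) eventually holds with $h=(1+\epsilon)d$ for a small fixed $\epsilon>0$. This contradicts (18).

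(b) Take $h=(16/9-2/\ln d)/\gamma$. Then $h/d\to1$, and (7) eventually holds. By (18),

$$
\bar d/h\to1,\qquad\frac1N\sum_ny_n^2\to0,\qquad\sqrt{\bar s}-\sqrt\theta\to0 .
$$

So all but $o(N)$ sensors have $q_n=1+o(1)$. At these sensors $D_n=4/3$, $H_n=4/3+o(1)$, and $\varphi_n=1/3+o(1)$. At the others, $H_n$ and $\varphi_n$ are bounded.

Lemmas 8 and 10 now give $\bar s\le1/3+o(1)$ and $\bar v\le2/3+o(1)$. Lemma 6 gives $\bar s+\bar v\ge1-o(1)$. Hence $\bar s\to1/3$, and so $\theta\to1/3$.

(c) Suppose that $d\gamma\le c<r^2<4$ along a subsequence. Take $h=d$ and $D=rI$. Then $q_n\le r/(r^2-c)$ and $\varphi_n\le r^2/4$. Since $\bar v=0$, Lemmas 6 and 8 give $1-o(1)\le\bar s\le r^2/4+o(1)$, a contradiction. ∎

Part (c) is the bound of [4] and [5] without their girth or stochasticity hypotheses; compare [5, Conjecture 1]. We use it as the benchmark for random designs.

## VI. Consensus with Communication Constraints: The Optimal Topology

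### A. Equal costs

We can now state the main result.

**Theorem 13.**

$$
\gamma_{\rm rand}(N,d)\simeq\frac{16}{9d},\qquad\gamma_{\rm fix}(N,d)\simeq\frac4d .
$$

The first value is attained with equal weights by the following design. Take a Ramanujan sequence whose degree $k$ is the largest even integer not exceeding $3d$. Activate each edge with probability $1/3$, and give it weight $3/k$.

*Proof.* The upper bounds are Corollary 4 with $p=1/3$ and $p=1$. If a lower bound failed along some sequence $d\to\infty$, we could choose for each such $d$ a violating design with $N\ge e^d$. This contradicts Theorem 12. ∎

To leading order, then, a random network of average degree $4d/9$ converges as fast as the best fixed network of average degree $d$, and no smaller fraction suffices. Unequal weights and unequal probabilities give no further gain at this order.

### B. Geometric costs

Let the sensors have positions $z_1,\dots,z_N$ in a fixed compact subset $\Omega$ of Euclidean space. The positions are arbitrary and may depend on $N$. Let a link cost $C_{nl}=c(z_n,z_l)$, where $c$ is continuous, symmetric, and nonnegative. This includes the squared distance cost of [1], with all links realizable, and every other positive path loss exponent.

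Let $\bar C$ be the average of $C_e$ over all pairs, and assume that it stays bounded away from zero. We parametrize the budget by $d$:

$$
\sum_eC_eP_e\le U,\qquad U=\tfrac12N\bar C\,d. \tag{19}
$$

**Theorem 14.** Among equal weight designs satisfying (19), the optimal mean square factor is $\simeq16/(9d)$. Among the fixed ones, it is $\simeq4/d$.

*Proof.* We claim that any sequence of equal weight designs with $N\to\infty$ and $\gamma\to0$ satisfies

$$
\sum_eC_eP_e=(\bar C+o(1))\sum_eP_e. \tag{20}
$$

Since $\|M\|\to0$, the diagonal of $\mathrm EW$ tends to zero uniformly. Therefore $\frac2N\sum_em_e\to1$, $\frac1N\sum_{n,l}|M_{nl}|\le2+o(1)$, and

$$
\frac2N\sum_eC_em_e=\bar C+\frac1N\sum_{n,l}c(z_n,z_l)M_{nl}+o(1).
$$

If $c(z,z')$ is replaced by a product $f_1(z)f_2(z')$ of continuous functions, the middle term has modulus at most $\|M\|\,\|f_1\|_\infty\|f_2\|_\infty$, which tends to zero. By the Stone–Weierstrass theorem, $c$ is a uniform limit of finite sums of such products. Together with the bound on $\frac1N\sum|M_{nl}|$, this shows that the middle term tends to zero. Since $m_e=\alpha P_e$, (20) follows.

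By (20), designs that satisfy (19) and have $d\gamma$ bounded obey $\bar d\le(1+o(1))d$. Theorem 12 gives the lower bounds. Conversely, for each $\epsilon>0$, the designs of Corollary 4 with average degree close to $(1-\epsilon)d$ satisfy (19) once $d$ and then $N$ are large. Letting $\epsilon\to0$ gives the upper bounds. ∎

The fraction $4/9$ thus depends neither on the placement of the sensors nor on the propagation model.

### C. Prescribed failure probability

Suppose that the channel fixes the probability $p$ with which a link works, and the designer chooses only the graph and the common weight.

**Theorem 15.** Fix $p\in(0,1]$. Among equal weight designs with all $P_e\in\{0,p\}$ and $\bar d\le d$, the optimal mean square factor is $\simeq F(p)/d$.

*Proof.* The upper bound is Corollary 4. For the lower bound, suppose that $d\gamma\le c<r^2<F(p)$ along a sequence with $d\to\infty$ and $N\ge e^d$.

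Applying (9) with $h=d$ gives $\alpha\bar d=1+o(1)$ and $\alpha d=O(1)$. Hence (7) also holds with $h=1/\alpha$, and we use this scale. Every edge of the graph is then a core link, with $S_e=pm_e$ and $V_e=(1-p)m_e$. In particular $\bar s\to p$.

Take $D=rI$, so that $q_n=O(1)$. If $p\ge1/2$, Lemma 8 gives $p\le r^2/4$, a contradiction.

Let $p<1/2$, and let $\bar q$ be the average of the $q_n$. We have $r^2Q-BQB=rI$. So (4) with $Z=Q$, together with Lemma 7(d), gives

$$
\sum_{e=\{n,l\}}V_e\,(q_n+q_l)^2\le rN\bar q+o(N).
$$

The row sums of $V$ are $1-p+o(1)$. By Cauchy–Schwarz, the left side is at least $2(1-p)N\bar q^2-o(N)$. Thus $\bar q\le q^*+o(1)$, where $q^*=r/(2(1-p))$. Since $r^2<F(p)\le4(1-p)$, we have $q^*\le2/r$.

As a function of $q$, the quantity (14) equals $r/q-1/q^2$ for $q\le2/r$ and is constant afterwards. It is concave and nondecreasing. Lemma 8 and Jensen's inequality give

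$$
p\le\frac r{q^*}-\frac1{(q^*)^2}=2(1-p)-\frac{4(1-p)^2}{r^2}.
$$

This says $r^2\ge F(p)$, a contradiction. ∎

On a Ramanujan sequence of large degree $k$, the best factor is therefore $F(p)/(pk)$ to leading order. It equals the failure-free value $4/k$ exactly when $p\ge1/2$. With its weight retuned, such a network can lose up to half of its transmissions at no leading order cost in convergence rate, and one half is the threshold.

## VII. Topology Optimization: Performance of ARCCC and RCCC

We compare the two formulations of [1] with the optimum, for equal costs and equal weights.

### A. ARCCC

ARCCC maximizes the second smallest eigenvalue $\lambda_2(\overline L)$ of $\overline L=\sum_eP_eb_eb_e^T$, subject to $\bar d\le d$.

**Theorem 16.** For fixed $d>0$, the ARCCC design with its best weight has $\gamma\to2/(d+2)$ as $N\to\infty$. For every $d>2$,

$$
\limsup_N\gamma_{\rm rand}(N,d)<\frac2{d+2},
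$$

and the improvement is achieved with equal weights.

*Proof.* We have $\lambda_2(\overline L)\le\operatorname{Tr}\overline L/(N-1)$, with equality only if $\overline L$ is a multiple of $\Pi$. So the unique solution of ARCCC is $P_e=p_0=d/(N-1)$. For this design,

$$
\mathcal T(\Pi)=\big[(1-\alpha Np_0)^2+2\alpha^2Np_0(1-p_0)\big]\Pi .
$$

By Lemma 2, the bracket equals $\gamma$. Its minimum over $\alpha$ is $2(1-p_0)/(Np_0+2(1-p_0))$, as in [8]. This tends to $2/(d+2)$.

Now apply Theorem 3 with $k$ large, $p=d/k$, $\alpha=1/(d+2)$, and $\mu=2\alpha$. Put $\xi=p\lambda$, so that $|\xi|\le2\sqrt{pd}$ and $\int\xi^2d\sigma_k=pd$. Then $\mu-\omega^2=\alpha^2(2d-4\xi-\xi^2)>0$, and

$$
\Gamma=(1-p)\int\frac{(1-\xi/d)^2}{1-2\xi/d-\xi^2/(2d)}\,d\sigma_k=1-p\Big(\frac12-\frac1d\Big)+O(p^{3/2}).
$$

If $d>2$, then $\Gamma<1$ for large $k$. The hypotheses of Theorem 3 are strict inequalities, so they still hold for a slightly smaller $\mu$. ∎

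So ARCCC is suboptimal at every budget $d>2$. At large budgets it needs $9/8$ times the optimal cost to reach a given rate.

### B. RCCC

RCCC minimizes $\mathrm E\|W-J/N\|$. To leading order, this criterion shows no benefit from randomization.

**Theorem 17.** Under the hypotheses of Theorem 12, equal weight designs satisfy

$$
\mathrm E\|W-J/N\|\ge(2-o(1))/\sqrt d .
$$

*Proof.* Fix $\epsilon\in(0,1)$. Each realization of $W$ is a fixed design, with some average degree $d'$. By Theorem 12(c), eventually every realization with $d'\le d/\epsilon$ has $\|W-J/N\|\ge(2-\epsilon)(d'+\epsilon d)^{-1/2}$. Hence all realizations satisfy

$$
\|W-J/N\|\ge(2-\epsilon)\big[(d'+\epsilon d)^{-1/2}-(d/\epsilon)^{-1/2}\big].
$$

The right side is convex and decreasing in $d'$, and $\mathrm Ed'\le d$. Apply Jensen's inequality and let $\epsilon\to0$. ∎

Fixed Ramanujan sequences attain this bound, as $N$ and then $d$ grow. They are therefore asymptotically optimal for RCCC, although they need $9/4$ times the optimal cost.

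## VIII. Conclusions

For large sparse networks with independent links and a large budget, the optimal mean square factor of average consensus is $16/(9d)$ to leading order. It is attained by taking a nearly Ramanujan graph with three times as many links as the budget can keep active, and using each link one third of the time. This design matches the best fixed network at $4/9$ of the cost, for equal costs and, with equal weights, for geometric costs.

The results concern the memoryless iteration (1), and the independence assumption of [1] cannot be dropped. For example, relabeling a $d$-regular graph uniformly at random at each iteration, with weight $1/(d+1)$, gives $\gamma\to1/(d+1)$, but it requires the links to be coordinated. We have not determined the exact optimum at a fixed finite $d$, or whether negative mean link weights can lower the constant $16/9$.
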